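# How Much Regularity Forces a Bregman Loss? An Exact Answer for Two-Valued Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a continuous non-negative loss on $\mathbb R^d\times\mathbb R^d$, $d\ge2$, that vanishes on the diagonal. Suppose that $E[X]$ is the unique best constant predictor of every random variable $X$ with at most two values. The argument of Banerjee, Guo and Wang shows that $F$ is a Bregman Loss Function (BLF) if its second derivatives in the first variable are continuous. We determine the sets to which this regularity requirement can be confined. Call $z$ regular if $F(x,y)$ equals a quadratic form in $x-y$ up to $o(|x-y|^2)$ as $x,y\to z$. For every linear subspace $V$ of codimension at least two and every locally finite set $D\subset V^\perp$, we construct a non-Bregman loss of the above kind whose regular set is exactly $V+D$. Conversely, the regular set of every such non-Bregman loss lies in a set of this form. Thus regularity along one suitable convergent sequence forces a BLF on the whole space, whereas regularity on a locally finite set never does.

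## 1 Introduction

Suppose that a random vector $X$ is predicted by $Y$ at a cost $F(X,Y)$. Banerjee, Guo and Wang [2] proved that the conditional expectation minimizes the expected cost when $F$ is a BLF, that is,
$$F(x,y)=D_\phi(x,y)\doteq\phi(x)-\phi(y)-\langle x-y,\nabla\phi(y)\rangle$$
with $\phi$ strictly convex and differentiable. They also proved a converse. For $d\ge2$ it assumes that $F$ and all the derivatives $F_{x_ix_j}$ are continuous, and their paper ends by asking whether less regularity would do.

The converse can be read in two ways. If the mean is optimal for *all* distributions, the regularity question is settled. Following Savage [14] and Abernethy and Frongillo [1], Frongillo and Kash [7] obtained the Bregman form, with subgradients, without differentiability assumptions. The proof in [2], however, tests only random variables with *two values*, and so establishes a stronger statement. Two-point laws are not closed under mixing, and for this stronger statement some regularity is indispensable: the loss $\|x-y\|_4^2$ passes every two-point test and is not a BLF. This loss is smooth except on the diagonal, which suggests the following question. *At which points of the diagonal must a loss be regular for two-point tests to force the Bregman form?*

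We answer this question completely for continuous losses on $\mathbb R^d$. Call a set *thin* if it has the form $V+D$, where $V$ is a linear subspace with $\dim V\le d-2$ and $D\subset V^\perp$ is locally finite, possibly empty. First, we show that every thin set is the regular set of a non-Bregman loss that passes all two-point tests (Theorem 1). Second, we show that the regular set of any such loss is contained in a thin set (Theorem 2). In the plane, the thin sets are precisely the zero sets of non-zero entire functions, and the two results correspond to the Weierstrass product theorem and the identity theorem. No analyticity, or even differentiability, is assumed in Theorem 2.

The proofs draw on several earlier ideas. The differential system behind two-point tests is John's ultrahyperbolic system [9]. In the homogeneity needed here it describes the dually flat Finsler metrics of Shen [15], who related them to divergences; see Yu [16] for explicit families. Our construction uses the classical projective symmetry of John's system and Runge's theorem. The converse uses the null space of the dual Radon transform [6, 10], and one of its steps is modeled on Boman's local vanishing theorem [3]. We know of no earlier result, for losses or for dually flat metrics, that describes the regular sets or propagates the Bregman form from a small set to the whole space.

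## 2 The two-point property

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $S$ is the unit sphere of $\mathbb R^d$. A *loss* is a continuous function $F:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ with $F(x,x)=0$. Smooth means $C^\infty$.

**Definition 1 (Two-Point Property)** *A loss $F$ has the two-point property if, for all $a,b\in\mathbb R^d$ and $p,q\ge0$ with $p+q=1$, the point $pa+qb$ is the unique minimizer of*
$$y\mapsto pF(a,y)+qF(b,y).$$
*It has the weak two-point property if $pa+qb$ is always a minimizer.*

**Definition 2 (Regular Points)** *A point $z$ is regular for $F$ if there is a quadratic form $H$ such that*
$$F(x,y)=H(x-y)+o(|x-y|^2)\qquad\text{as }(x,y)\to(z,z).$$
*The set of regular points is denoted by $\operatorname{Reg}(F)$.*

By Taylor's formula, $z$ is regular for a loss $F$ if the $F_{x_ix_j}$ are continuous near $(z,z)$. The hypothesis of [2, Theorem 4] therefore makes every point regular.

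**Definition 3 (Fields)** *A field of integer degree $m\ge2$ is a $C^2$ function $T$ on $\mathbb R^d\times(\mathbb R^d\setminus\{0\})$ such that $T(y,su)=s^mT(y,u)$ for all real $s\neq0$, and*
$$T_{y_iu_j}=T_{y_ju_i},\qquad 1\le i,j\le d.\tag{1}$$
*We put $T(y,0)=0$. For a field $Q$ of degree $2$, define*
$$F_Q(y+u,y)\doteq2\int_0^1(1-t)\,Q(y+tu,u)\,dt.\tag{2}$$

The following two elementary lemmas translate between losses and fields.

**Lemma 1** *Let $Q$ be a field of degree $2$. Then $F_Q$ has a locally Lipschitz gradient, is $C^2$ off the diagonal, and satisfies*
$$\nabla_yF_Q(x,y)=-(\nabla_uQ)(y,x-y).\tag{3}$$
*A point $z$ is regular if and only if $Q(z,\cdot)$ is a quadratic form, and $F_Q$ can be a BLF only if this holds for all $z$. If every $Q(y,\cdot)$ is strictly convex, then $F_Q$ is a loss with the two-point property.*

*Proof:* By homogeneity, $Q$ is $C^1$ across $u=0$ and its second derivatives are locally bounded. This gives the smoothness assertions.

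Fix $x$ and write $F_Q(x,x-u)=2\int_0^1sQ(x-su,u)\,ds$. Equation (1) and Euler's identity give $\sum_ju_jQ_{y_ju_i}=2Q_{y_i}$. Hence the derivative of this integral with respect to $u_i$ is
$$\int_0^1\big(2sQ_{u_i}-2s^2Q_{y_i}\big)(x-su,u)\,ds=\int_0^1\frac{d}{ds}\big[s^2Q_{u_i}(x-su,u)\big]ds=Q_{u_i}(x-u,u),$$
which is (3).

By (2), $F_Q(x,y)=Q(z,x-y)+o(|x-y|^2)$ as $x,y\to z$, and this identifies the regular points. For a BLF, the differences $F(x,y)-F(x,y')$ are affine in $x$. By (3), every $Q(y,\cdot)$ is then quadratic.

Finally, suppose that each $Q(y,\cdot)$ is strictly convex. It is even, hence non-negative. For $G(y)=pF_Q(a,y)+qF_Q(b,y)$, equation (3) gives
$$\nabla G(y)=\nabla_uQ\big(y,q(y-b)\big)-\nabla_uQ\big(y,p(a-y)\big).$$
The two arguments differ by $y-y^*$, where $y^*=pa+qb$. Thus $\langle\nabla G(y),y-y^*\rangle>0$ for $y\ne y^*$, and $G$ strictly increases along every ray from $y^*$. ∎

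**Lemma 2** *Let $F$ be a loss with the weak two-point property that is smooth off the diagonal. Then $F=F_Q$ for a smooth field $Q$ of degree $2$, and every $Q(y,\cdot)$ is convex and non-negative.*

*Proof:* For $u\ne0$, put $\omega(y,u)=-(\nabla_yF)(y+u,y)$. Given $s<0$, consider the law on $\{y+u,y+su\}$ with mean $y$. Its first-order condition reads $\omega(y,su)=s\,\omega(y,u)$. Applying this twice extends it to all $s\ne0$.

Since $y\mapsto\omega(y,x-y)$ is a gradient, $\partial_{y_j}\omega_i-\partial_{u_j}\omega_i$ is symmetric in $i,j$. The two terms have degrees $1$ and $0$ in $u$, so each is symmetric. It follows that $Q\doteq\frac12\langle\omega,u\rangle$ satisfies $\nabla_uQ=\omega$ and (1). Integrating $\nabla_yF(x,\cdot)$ from $y$ to $x$ gives $F=F_Q$.

By (2), $s^{-2}F(y+sa,y+sb)\to Q(y,a-b)$ as $s\to0$, so $Q\ge0$. Give the atoms $y+sqa$ and $y-spb$ weights $p,q>0$, and compare their mean with the predictor $y$. Dividing by $pqs^2$ and letting $s\to0$, we get $Q(y,qa+pb)\le qQ(y,a)+pQ(y,b)$. ∎

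**Example 1:** For smooth $\phi$, the field $Q(y,u)=\frac12\langle\nabla^2\phi(y)u,u\rangle$ gives $F_Q=D_\phi$.

**Example 2:** The field $Q(y,u)=h(u)\doteq\|u\|_4^2$ gives the loss $h(x-y)$. It has the two-point property, is not a BLF, and has no regular points.

**Remark 1** Both variables have to move in Definition 2. Take points $z_j$ that are the centers of disjoint balls of radii $r_j\le1$. Let $\gamma$ be a smooth function supported in the open unit ball and equal to $1$ near $0$. With $h$ as in Example 2, put
$$\phi(x)=C|x|^2-\sum_jh(x-z_j)\,\gamma\big((x-z_j)/r_j\big).$$
By scaling, the sum has a Lipschitz gradient, so $\phi$ is strictly convex for large $C$. The loss $F(x,y)=h(x-y)+D_\phi(x,y)$ has the two-point property and is not a BLF. Yet $F(x,z_j)=C|x-z_j|^2$ for $x$ near $z_j$, and the $z_j$ may accumulate.

## 3 Non-Bregman losses with prescribed regular points

This section shows that regularity on a thin set is never enough.

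**Theorem 1 (Counterexamples)** *Let $V+D$ be a thin subset of $\mathbb R^d$. There is a loss $F$ with the two-point property that is not a BLF and satisfies*
$$\operatorname{Reg}(F)=V+D.$$
*Moreover, $\nabla F$ is locally Lipschitz, $F$ is twice differentiable at every pair outside*
$$\Sigma=\{(x,y):x-y\in V,\ y\notin V+D\},$$
*and its Hessian is continuous on the complement of $\Sigma$.*

We build a field that vanishes on $D$ by inserting one zero at a time. Fields cannot be multiplied, so the linear factors of a Weierstrass product are replaced by the operators
$$L_zT\doteq\langle y-z,\nabla_uT\rangle.$$
Let $\mathcal P_m$ be the space of fields of degree $m$ that are polynomials in $y$ with coefficients real analytic in $u\neq0$. The operators $L_z$ commute with each other. They, and the operator $\Lambda T\doteq\langle u,\nabla_yT\rangle$, also commute with $\partial_{y_i}\partial_{u_j}-\partial_{y_j}\partial_{u_i}$. Hence $L_z$ maps $\mathcal P_{m+1}$ to $\mathcal P_m$, and $\Lambda$ maps $\mathcal P_m$ to $\mathcal P_{m+1}$.

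For compact $K\subset\mathbb R^d$, let $\|T\|_{K,k}$ be the largest absolute value on $K\times S$ of a partial derivative of $T$ in $(y,u)$ of order at most $k$.

**Lemma 3** *If $T\in\mathcal P_m$ and $T(z,\cdot)=0$, then $T=L_zT'$ for some $T'\in\mathcal P_{m+1}$.*

*Proof:* We may take $z=0$. The homogeneous parts of $T$ in $y$ are again fields, so we may also assume that $T$ is homogeneous of degree $k\ge1$ in $y$. By (1) and Euler's identity,
$$L_0\Lambda T=kT+\sum_{i,j}y_iu_jT_{y_ju_i}=kT+\sum_{i,j}y_iu_jT_{y_iu_j}=k(m+1)T.\qquad∎$$

**Lemma 4** *Let $K$ be compact and convex, and let $z\notin K$. Let $h$ be real analytic on $\mathbb R^d\setminus\{0\}$, with $h(su)=s^mh(u)$ for $s\ne0$, where $m\ge2$. For every $\epsilon>0$ there is $W\in\mathcal P_m$ with*
$$W(z,\cdot)=h,\qquad\|W\|_{K,m}<\epsilon.$$

*Proof:* Take $z=0$ and choose a vector $e$ with $\langle e,y\rangle\ge1$ on $K$. For $\lambda\ge1$, set
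$$\tau=1+\lambda\langle e,y\rangle,\qquad M=I-\frac{\lambda}{\tau}\,ye^T,\qquad W_\lambda(y,u)=\frac{h(Mu)}{\tau}.$$
On the half-space $\tau>0$ we have $\det M=1/\tau$, so $W_\lambda$ is real analytic there for $u\neq0$. Clearly $W_\lambda(0,\cdot)=h$. With $g=M^T\nabla h(Mu)$, differentiation gives
$$\big(\partial_{y_i}\partial_{u_j}W_\lambda\big)_{i,j}=-\frac{\lambda}{\tau^2}\Big(eg^T+ge^T+\langle e,u\rangle\,M^T\nabla^2h(Mu)\,M\Big).$$
This matrix is symmetric, so (1) holds.

The function $\lambda/\tau=(\lambda^{-1}+\langle e,y\rangle)^{-1}$ and each of its derivatives are bounded on $K$, uniformly in $\lambda$. The derivatives of $h$ of order at most $m$ are bounded on bounded subsets of $\mathbb R^d\setminus\{0\}$. Therefore $\|W_\lambda\|_{K,m}\le C/\lambda$. Fix $\lambda$ so that this is less than $\epsilon/2$.

It remains to replace $W_\lambda$ by a polynomial in $y$. Let $W^{(k)}$ be the term of degree $k$ in its Taylor series at $y=0$. Then $W^{(k)}\in\mathcal P_m$ and $W^{(0)}=h$. The function $(s,y,u)\mapsto W_\lambda(sy,u)$ extends holomorphically to a neighborhood of $[0,1]\times K\times S$. For a contour $\Gamma$ closely surrounding $[0,1]$, and $(y,u)$ near $K\times S$,
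$$W_\lambda(y,u)=\frac1{2\pi i}\oint_\Gamma\frac{W_\lambda(sy,u)}{1-1/s}\,\frac{ds}{s}.$$
The compact set $\{1/s:s\in\Gamma\}\cup\{0\}$ lies in the simply connected domain $\mathbb C\setminus[1,\infty)$. By Runge's theorem [13], $(1-\zeta)^{-1}$ is a uniform limit on this set of polynomials $\sum_kc_k\zeta^k$, and we may arrange that $c_0=1$.

Substituting such a polynomial into the integral produces $\sum_kc_kW^{(k)}$. Differentiation under the integral shows that these sums converge to $W_\lambda$ in $\|\cdot\|_{K,m}$. Take for $W$ the real part of a sufficiently close one. ∎

*Proof:* (of Theorem 1) In Steps 1–3 we assume $V=\{0\}$.

**Step 1: Finitely many points.** Let $h$ be smooth off the origin and homogeneous of degree $m$, and let $v\ne0$. We claim that if $\partial_vh$ is a polynomial, then so is $h$. After subtracting a homogeneous polynomial, we have $\partial_vh=0$. Then $h(u)=h(u+v)$ for $u\notin\mathbb Rv$, so $h$ extends smoothly across the origin. A smooth homogeneous function on $\mathbb R^d$ is a polynomial, which proves the claim.

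Call $T\in\mathcal P_m$ *admissible* if there is no $y$ for which $T(y,\cdot)$ is a polynomial. The functions $h$ allowed in Lemma 4 form an infinite-dimensional space. Given $T\in\mathcal P_m$, choose such an $h$ outside the span of the polynomials and the finitely many coefficients of $T$. Then $T+\delta h$ is admissible for all $\delta\ne0$.

List $D$ without repetition as $z_1,z_2,\dots$, in order of non-decreasing norm. If $T_n\in\mathcal P_{n+2}$ is admissible, the field
$$Q_n\doteq L_{z_1}\cdots L_{z_n}T_n\in\mathcal P_2$$
vanishes for $y\in\{z_1,\dots,z_n\}$. By the claim, $Q_n(y,\cdot)$ is not quadratic for any other $y$. If $D$ has exactly $n\ge0$ points, put $Q=Q_n$ and go to Step 3.

**Step 2: Infinitely many points.** For $n\ge1$, put
$$K_n=\{y:|y|\le|z_{n+1}|/2\},\qquad E_n=\{y\in K_n:\operatorname{dist}(y,D)\ge1/n\}.$$
The $K_n$ increase to $\mathbb R^d$, the $E_n$ increase to $\mathbb R^d\setminus D$, and $z_{n+1}\notin K_n$.

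Start with any admissible $T_1$, and suppose that an admissible $T_n$ has been chosen. By compactness there is $\kappa_n\in(0,1]$ such that, for all $y\in E_n$, the distance in $C(S)$ from $Q_n(y,\cdot)$ to the quadratic forms is at least $\kappa_n$.

Lemma 4 gives $W\in\mathcal P_{n+2}$ with $W(z_{n+1},\cdot)=T_n(z_{n+1},\cdot)$ and with $\|W\|_{K_n,n+2}$ as small as we wish. By Lemma 3, $T_n-W=L_{z_{n+1}}T'$. Let $T_{n+1}=T'+\delta h$ be admissible, as in Step 1. Then
$$Q_{n+1}-Q_n=-L_{z_1}\cdots L_{z_n}W+\delta L_{z_1}\cdots L_{z_{n+1}}h.$$
The operator applied to $W$ has order $n$. Choosing first $W$ and then $\delta$, we can therefore ensure that
$$\|Q_{n+1}-Q_n\|_{K_n,2}\le2^{-n-1}\min_{j\le n}\kappa_j.$$
The $Q_n$ converge locally in $C^2$ to a field $Q$ of degree $2$, with $Q(z,\cdot)=0$ for all $z\in D$. Since $\|Q-Q_n\|_{K_n,0}\le\kappa_n/2$, the function $Q(y,\cdot)$ is not quadratic for any $y\notin D$.

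**Step 3: Convexity.** Choose a smooth $\phi$ with
$$\tfrac12\nabla^2\phi(y)\succeq\Big(1+\max_{u\in S}\|\nabla_u^2Q(y,u)\|\Big)I.$$
One can take $\phi(y)=\psi(|y|^2)$ with $\psi$ smooth and convex and $\psi'$ sufficiently large. The field $Q+\frac12\langle\nabla^2\phi(y)u,u\rangle$ is strictly convex in $u$. By Lemma 1, $F=F_Q+D_\phi$ has the two-point property, has regular set $D$, and is not a BLF. It has a locally Lipschitz gradient and is $C^2$ off the diagonal.

Let $z\in D$. Since $Q(z,\cdot)=0$, homogeneity shows that all second derivatives of $Q$ tend to $0$ as $(y,u)\to(z,0)$. By (2), the Hessian of $F_Q$ tends to $0$ as $(x,y)\to(z,z)$ off the diagonal. Thus $\nabla F_Q$ has arbitrarily small Lipschitz constant near $(z,z)$, and is differentiable there with derivative $0$. This proves the theorem for $V=\{0\}$.

**Step 4: General $V$.** Since $\dim V^\perp\ge2$, the preceding steps give a loss $F_0$ on $V^\perp$ with regular set $D$. Write $x=x'+x''\in V^\perp\oplus V$. The loss $F_0(x',y')+|x''-y''|^2$ has all the stated properties. ∎

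## 4 Exhaustiveness of the thin sets

We now show that Theorem 1 accounts for every set on which regularity is insufficient.

**Theorem 2 (Identity Theorem)** *Let $F$ be a loss on $\mathbb R^d$ with the two-point property. Then either $F$ is a BLF, or $\operatorname{Reg}(F)$ is contained in a thin set.*

Together, the two theorems give the characterization.

**Corollary 1** *For $E\subset\mathbb R^d$, the following are equivalent.*

1. *Every loss that has the two-point property and is regular at each point of $E$ is a BLF.*
2. *$E$ is not contained in a thin set.*

*For $d=2$, this means that $E$ has an accumulation point in $\mathbb R^2$. For bounded $E$ and any $d\ge2$, it means that $E$ cannot be covered by finitely many parallel affine subspaces of dimension $d-2$.*

Table 1 lists some cases. For the first row, note that any $d$ points of the sequence are affinely independent.

Table 1: Does regularity on $E$, with the two-point property, force a BLF?

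| The set $E$ | Answer |
|---|---|
| $\{(j^{-1},j^{-2},\dots,j^{-(d-1)},0):j=1,2,\dots\}$ | Yes |
| Any set of Hausdorff dimension greater than $d-2$ | Yes |
| Two non-parallel segments in $\mathbb R^3$ | Yes |
| An affine subspace of dimension $d-2$ | No |
| Any locally finite set | No |

To prove Theorem 2, we measure the non-quadratic part of a field by a Fourier transform. Let $h$ be continuous, even, and homogeneous of degree $2$ on $\mathbb R^d$. Its Fourier transform is homogeneous of degree $-d-2$. Away from the origin it therefore equals $|\xi|^{-d-2}h^\sharp(\xi/|\xi|)$, for an even distribution $h^\sharp$ on $S$. If $h$ is smooth off the origin, then $h^\sharp$ is smooth, and smooth dependence on parameters is preserved [8, Section 7.1].

We write $[\mu,\chi]$ for the value of a distribution $\mu$ on a test function $\chi$. For $v\in\mathbb R^d$, we write $\theta_v$ for the function $\theta\mapsto\langle\theta,v\rangle$ on $S$.

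**Lemma 5** *Let $h$ be continuous, even and homogeneous of degree $2$, and put $N=d+3$.*

*(a) $|[h^\sharp,\chi]|\le C\|h\|_{L^1(S)}\|\chi\|_{C^N(S)}$.*

*(b) For $k\ge0$, we have $\theta_v^kh^\sharp=0$ if and only if the distribution $\partial_v^kh$ is a polynomial. In particular, $h^\sharp=0$ if and only if $h$ is a quadratic form.*

*(c) $[h^\sharp,1]=0$.*

*Proof:* Fix $\beta\in C_c^\infty(0,\infty)$ with $\int\beta(r)r^{-3}dr=1$. Then $[h^\sharp,\chi]=[\hat h,\beta(|\xi|)\chi(\xi/|\xi|)]$. The Fourier transform of this test function is bounded by $C\|\chi\|_{C^N}(1+|u|)^{-N}$, which gives (a).

Both conditions in (b) say that $\langle\xi,v\rangle^k\hat h$ is supported at the origin.

For (c), take a radial $\gamma\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $0$. The distribution $|\xi|^2\hat h$ is homogeneous of degree $-d$ on all of $\mathbb R^d$, so it annihilates $\gamma(\xi)-\gamma(2\xi)$. In polar coordinates this pairing equals $[h^\sharp,1]\log2$. ∎

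The next lemma is a known property of the dual Radon transform; see [6, 10]. We include a proof of the form we need.

**Lemma 6** *Let $f$ be smooth on $S\times\mathbb R$, with $f(-\theta,-t)=f(\theta,t)$ and $\int_Sf(\theta,\langle\theta,y\rangle)\,d\theta=0$ for all $y$. If $P$ is a polynomial of degree at most $l$, then so is*
$$g(t)\doteq\int_Sf(\theta,t)P(\theta)\,d\theta.$$

*Proof:* It suffices to treat a spherical harmonic $P$ of degree $j\le l$. Then $g^{(j)}$ is even. Put $y=r\omega$ in the hypothesis, multiply by $P(\omega)$, and integrate over $\omega\in S$. The Funk–Hecke and Rodrigues formulas [11] give
$$\int_{-1}^1g(rt)\,\frac{d^j}{dt^j}(1-t^2)^{\nu}\,dt=0,\qquad\nu=j+\frac{d-3}2>-1.$$
We integrate by parts $j$ times; the boundary terms vanish. With $s=r^2t^2$, the result is
$$\int_0^{r^2}g^{(j)}(\sqrt s)\,s^{-1/2}(r^2-s)^\nu\,ds=0\qquad\text{for all }r>0.$$
Riemann–Liouville integration of order $\nu+1>0$ is injective, so $g^{(j)}=0$. ∎

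*Proof:* (of Theorem 2) There are six steps. The first three attach to $F$ a family of distributions $\sigma(y)$ on $S$ that vanishes at regular points and, when tested against polynomials, is analytic in $y$. The next two examine accumulating zeros of this family. The last draws the conclusion.

**Step 1: Mollification.** We extend the mollification in [2] from translations to affine maps. For $n\ge2$, let $\rho_n$ be a smooth probability density on pairs $(M,w)$ of a $d\times d$ matrix and a vector, supported within $1/n$ of $(I,0)$. Put
$$F_n(x,y)=\int F(Mx+w,My+w)\,\rho_n(M,w)\,dM\,dw.$$
Then $F_n\to F$ locally uniformly. Affine maps preserve means, so $F_n$ has the weak two-point property.

For $x\ne y$, the linear map $(M,w)\mapsto(Mx+w,My+w)$ is onto and depends smoothly on $(x,y)$. The image of $\rho_n$ thus has a compactly supported density that depends smoothly on $(x,y)$, and $F_n$ is smooth off the diagonal. By Lemma 2, $F_n=F_{Q_n}$ for a smooth non-negative field $Q_n$ that is convex in $u$.

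Integrating (2) over $y$ gives, for $u\in S$,
$$\int_{|y|\le R}Q_n(y,u)\,dy\le\int_{|y|\le R+1}F_n(y+u,y)\,dy\le C_R.\tag{4}$$
Here and below, constants do not depend on $n$.

Suppose that $z$ is regular, with quadratic form $H$. Since $Q_n(z,u)=\lim_{s\to0}s^{-2}F_n(z+su,z)$, Definition 2 gives $Q_n(z,u)=\int H(Mu)\rho_n\,dM\,dw+o(1)$ uniformly on $S$. Hence
$$Q_n(z,\cdot)\to H\quad\text{uniformly on }S.\tag{5}$$

**Step 2: Pointwise bounds.** Put $\sigma^n(y,\cdot)=Q_n(y,\cdot)^\sharp$. This is a smooth function on $\mathbb R^d\times S$. The Fourier transform of (1) says that $\nabla_y\sigma^n(y,\theta)$ is parallel to $\theta$. Thus $\sigma^n(y,\theta)$ depends on $y$ only through $\langle\theta,y\rangle$.

Let $P$ be a polynomial of degree at most $l$, and let $\|P\|$ be its maximum modulus on $S$. By Lemmas 5(c) and 6, for every $z$,
$$g(t)=\int_S\sigma^n(z+t\theta,\theta)P(\theta)\,d\theta$$
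is a polynomial of degree at most $l$. We claim that, for $R\ge1$ and $|z|\le R$,
$$G\doteq\max_{|t|\le R}|g(t)|\le C_R(1+l)^{6N+4}\|P\|.\tag{6}$$

Choose $\kappa\in C_c^\infty(-1,1)$ with $\int_{\mathbb R^{d-1}}\kappa(|w|^2)\,dw=1$. Let $\eta(t)=g(t)(R^2-t^2)^{N+1}$ on $[-R,R]$, and $\eta=0$ elsewhere. Splitting $y$ into its components along and orthogonal to $\theta$, we find
$$\int g\eta\,dt=\int_{\mathbb R^d}\int_S\sigma^n(z+y,\theta)\,P(\theta)\,\eta(\langle\theta,y\rangle)\,\kappa\big(|y|^2-\langle\theta,y\rangle^2\big)\,d\theta\,dy.$$
Only $|y|\le R+1$ contributes. Apply Lemma 5(a) and (4), followed by the Markov and Bernstein inequalities on the interval and the sphere [4, 5]. This gives
$$\int g\eta\,dt\le C_R\|P\|_{C^N(S)}\|\eta\|_{C^N}\le C_R(1+l)^{4N}\|P\|\,G.$$
Markov's inequality also shows that $|g|\ge G/2$ on a subinterval of $[-R,R]$ of length $R/(2(1+l)^2)$. Hence $\int g\eta\,dt\ge c_R(1+l)^{-2N-4}G^2$, and (6) follows.

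Put $\sigma_k^n(y,\theta)=\langle\theta,\nabla_y\rangle^k\sigma^n(y,\theta)$, so that $[\sigma_k^n(z),P]=g^{(k)}(0)$. A polynomial of degree at most $l$ that is bounded by $G$ on $[-R,R]$ is bounded by $(1+\sqrt2)^lG$ on the complex disc of radius $R$ [4]. Cauchy's estimate and (6) therefore yield
$$\frac{|[\sigma_k^n(z),P]|}{k!}\le C_R\,3^lR^{-k}\|P\|,\qquad|z|\le R,\tag{7}$$
with $C_R$ independent of $k$ and $l$.

Using Markov's inequality instead, we obtain $|[\sigma_k^n(z),P]|\le C_R(1+l)^{2k+6N+4}\|P\|$. The spherical harmonic components $\chi_l$ of a smooth function $\chi$ satisfy $\|\chi_l\|\le C_j(1+l)^{d-2j}\|\chi\|_{C^{2j}}$ for every $j$. Fix an even integer $N'\ge6N+d+6$ and sum over $l$ to get
$$|[\sigma_k^n(z),\chi]|\le C_{R,k}\|\chi\|_{C^{2k+N'}(S)},\qquad|z|\le R.\tag{8}$$
It will matter that the order in (8) grows only linearly with $k$.

**Step 3: Passage to the limit.** For every multi-index $\alpha$ we have $\partial_y^\alpha\sigma^n=\theta^\alpha\sigma^n_{|\alpha|}$. By (8), the Arzelà–Ascoli theorem and a diagonal argument, we may pass to a subsequence such that, for every $\chi\in C^\infty(S)$,
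$$[\sigma^n(y),\chi]\to[\sigma(y),\chi]$$
locally uniformly in $y$, with all derivatives. Here $\sigma(y)$ is an even distribution on $S$ with $[\sigma(y),1]=0$. The limits $\sigma_k(y)=\langle\theta,\nabla_y\rangle^k\sigma(y)$ satisfy (7) and (8), and
$$\langle w,\nabla_y\rangle^k\sigma(y)=\theta_w^k\,\sigma_k(y),\qquad w\in\mathbb R^d.\tag{9}$$
For a polynomial $P$, it follows that
$$[\sigma(z+w),P]=\sum_{k=0}^\infty\frac{[\sigma_k(z),\theta_w^kP]}{k!}\qquad\text{for all }z,w.\tag{10}$$
Indeed, (7) bounds the $k$-th Taylor remainder by $C_R3^l(3|w|/R)^k\|P\|$ for every sufficiently large $R$.

Let $Z=\{y:\sigma(y)=0\}$. This set is closed. By (5) and Lemma 5, $\operatorname{Reg}(F)\subset Z$.

**Step 4: Accumulating zeros.** Suppose that $z_j\in Z$, $z_j\ne z$, $z_j\to z$, and $(z_j-z)/|z_j-z|\to v$. We show that
$$\theta_v^{N'+1}\sigma(y)=0\qquad\text{for every }y\in\mathbb R^d.\tag{11}$$

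First, each $\sigma_k(z)$ is supported on the equator $\{\theta_v=0\}$. This is clear for $k=0$, since $z\in Z$. Assume it for all indices below $k$, and let $\chi$ be supported off the equator. With $w_j=z_j-z$, Taylor's formula and (9) give
$$0=[\sigma(z_j),\chi]=\frac{[\sigma_k(z),\theta_{w_j}^k\chi]}{k!}+O(|w_j|^{k+1}).$$
Dividing by $|w_j|^k$ and passing to the limit, we get $[\sigma_k(z),\theta_v^k\chi]=0$. This completes the induction.

A distribution of order at most $r$ annihilates every smooth function whose derivatives up to order $r$ vanish on its support [8, Theorem 2.3.3]. By (8),
$$\theta_v^m\sigma_k(z)=0\qquad\text{whenever }m>2k+N'.$$
Fix $y=z+w$ and a polynomial $P$ of degree $l$. Apply (10) and (7) to $\theta_v^mP$. For all sufficiently large $R$,
$$\big|[\sigma(y),\theta_v^mP]\big|\le C_R\,3^{m+l}\|P\|\sum_{k\ge(m-N')/2}\Big(\frac{3|w|}R\Big)^k.$$
Taking $m$-th roots, and letting first $m\to\infty$ and then $R\to\infty$, gives
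$$\big|[\sigma(y),\theta_v^mP]\big|^{1/m}\to0.\tag{12}$$

Define a compactly supported distribution $\mu$ on $\mathbb R$ by $[\mu,\psi]=[\sigma(y),\psi(\theta_v)P]$. It has order at most $N'$. For large $|\zeta|$, its Cauchy transform is
$$[\mu,(\zeta-t)^{-1}]=\sum_{m\ge0}[\mu,t^m]\,\zeta^{-m-1}.$$
By (12), this extends holomorphically to $\mathbb C\setminus\{0\}$. Up to a constant factor, $\mu$ is the jump of its Cauchy transform across the real axis. Hence $\mu$ is supported at $0$, and $[\mu,t^{N'+1}]=0$. Since polynomials are dense in $C^\infty(S)$, (11) follows.

**Step 5: Lowering the exponent.** We use convexity to improve (11) to
$$\theta_v\,\sigma(y)=0\qquad\text{for every }y\in\mathbb R^d.\tag{13}$$
Let $\rho$ be a smooth, compactly supported probability density on $\mathbb R^d$, and put $Q_n^\rho(y,u)=\int Q_n(y+w,u)\rho(w)\,dw$. By (4), these functions and their $y$-gradients are locally bounded, uniformly in $n$. They are convex in $u$, so they are locally equi-Lipschitz. A subsequence converges locally uniformly to a function $Q^\rho$. This function is convex, even and homogeneous of degree $2$ in $u$, and
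$$Q^\rho(y,\cdot)^\sharp=\int\sigma(y+w)\rho(w)\,dw.\tag{14}$$

Fix $y$ and write $h=Q^\rho(y,\cdot)$. By (11) and Lemma 5(b), $\partial_v^{N'+1}h$ is a polynomial. It is homogeneous of negative degree, so it vanishes. Thus $h$ is a polynomial on each line parallel to $v$. Since $h(u+sv)/s^2\to h(v)$ as $|s|\to\infty$, we have
$$h(u+sv)=h(u)+s\,c(u)+s^2h(v),\qquad c(u)=\lim_{s\to\pm\infty}\frac{h(u+sv)-s^2h(v)}s.$$
The limit at $+\infty$ shows that $c$ is convex, and the limit at $-\infty$ shows that it is concave. Therefore $\partial_vh=c$ is affine, and $\theta_vh^\sharp=0$. Letting $\rho$ concentrate at $0$ in (14) proves (13).

**Step 6: The two alternatives.** Define the linear subspace
$$V=\{v:\theta_v\sigma(y)=0\text{ for all }y\}.$$
For $v\in V$, differentiation in $y$ gives $\theta_v\sigma_1(y)=0$. By (9), $\sigma$ is invariant under translation by $v$. Hence $Z=V+D$, where $D=Z\cap V^\perp$. An accumulation point of $D$ would produce, by Steps 4 and 5, a unit vector in $V^\perp\cap V$. So $D$ is locally finite. If $\dim V\le d-2$, then $Z$ is a thin set containing $\operatorname{Reg}(F)$.

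Otherwise $V\supset e^\perp$ for some $e\in S$. The functions $\theta_v$, with $v$ in a basis of $e^\perp$, have only $\pm e$ as common zeros and are local coordinates there. Each $\sigma(y)$ is therefore a linear combination of point masses at $\pm e$. It is even and has total mass zero, so $\sigma\equiv0$.

We show that $F$ is then a BLF. The construction of $Q^\rho$ and formula (14) did not use (11), and they now show that every $Q^\rho(y,\cdot)$ is a quadratic form. By (3),
$$\int\big(F_n(x+w,y+w)-F_n(x+w,w)\big)\rho(w)\,dw=-\int_0^1\big\langle\nabla_uQ_n^\rho(ty,x-ty),y\big\rangle\,dt.$$
Along the subsequence defining $Q^\rho$, the gradients on the right converge boundedly to those of $Q^\rho$ [12, Theorem 25.7]. The limit is thus affine in $x$. Letting $\rho$ concentrate at $0$, we see that $F(x,y)-F(x,0)$ is affine in $x$.

Put $\phi=F(\cdot,0)$. Since $F$ is continuous and $F(y,y)=0$,
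$$F(x,y)=\phi(x)-\phi(y)-\langle A(y),x-y\rangle$$
with $A$ continuous. The inequalities
$$0\le F(x,y)\le F(x,y)+F(y,x)=\langle A(x)-A(y),x-y\rangle$$
show that $\phi$ is differentiable with $\nabla\phi=A$. Finally, the case $p=1$ of the two-point property gives $F(x,y)>0$ for $x\ne y$, so $\phi$ is strictly convex. ∎

**Remark 2** If $F$ is smooth off the diagonal, we may take $F_n=F$ in this proof. Then $\sigma$ is a smooth function, so $V=\{0\}$ unless $\sigma\equiv0$. For such losses, any accumulation of regular points forces a BLF, in every dimension $d\ge2$.

This has a geometric consequence. Shen's equation of dual flatness for the square $Q$ of a Finsler metric is $\sum_ju_jQ_{y_ju_i}=2Q_{y_i}$. Differentiating in $u$ and antisymmetrizing gives (1). Hence, by Lemma 1, a smooth reversible Finsler metric on $\mathbb R^d$ that is dually flat in the standard coordinates is Riemannian either everywhere or only on a locally finite set.

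## 5 Conclusion

For continuous losses on $\mathbb R^d$ tested on two-valued outcomes, the second-order regularity assumed in [2] can be confined to a set $E$ of diagonal points exactly when $E$ lies in no thin set. One convergent sequence can be enough. On the other side, the Bregman form can fail for a loss that has a locally Lipschitz gradient, is $C^2$ off the diagonal, and is regular on any prescribed locally finite set.

The losses of Theorem 1 remain counterexamples on every non-empty open convex subset of $\mathbb R^d$, since their fields are non-quadratic on a dense set. The proof of Theorem 2, however, uses the whole space when it lets $R\to\infty$ to obtain (12). We have not determined the corresponding sets for a proper convex domain, such as the probability simplex.
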